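# Multiclass Support Vector Machines with Many Labels: Sharp Generalization Bounds through Deletion Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin *support vector machine* (SVM) returns the shortest weight vector that separates the training data with unit margin. With two labels it was recently proved to be an optimal PAC learner: if a vector of norm $B$ separates the distribution, its risk on $n$ examples is $O((B^2+\log(1/\delta))/n)$ with probability $1-\delta$. With $K$ labels its expected risk is still $O(B^2/n)$, which suggests that the same guarantee should hold. This paper shows that it does not, and determines the price of the extra labels. We prove the risk bound

$$O\!\left(\frac{B^2\sqrt{\min\{\log K,\ \log(e/\delta)\}}+\log(e/\delta)}{n}\right).$$

Among bounds of the form $(F+O(\log(1/\delta)))/n$, the best $F$ is $\Theta(B^2\min\{\sqrt{\log K},B^2\})$ for general joint feature maps. It is $\Theta(B^2\sqrt{\log\min\{K,B\}})$ for the standard machine with one weight vector per label. In both cases the SVM can be worse than the Perceptron by an unbounded factor.

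## 1. Introduction

Many prediction problems involve far more than two labels. In tagging and parsing, their number is exponential in the length of the input. A common approach scores every label linearly in a feature space and selects the shortest weight vector that ranks the correct label first by a unit margin. With one weight vector per label, this is the multiclass SVM (Weston and Watkins, 1999; Crammer and Singer, 2001). With a general joint feature map, it is the structured SVM (Taskar et al., 2003; Tsochantaridis et al., 2005).

For two labels, the theory of separable data is complete up to constants. Suppose that the features are bounded and that a vector of norm $B$ has unit margin. The leave-one-out argument of Vapnik and Chervonenkis (1974) bounds the expected risk of the SVM by $B^2/(n+1)$. Uniform convergence cannot give a matching high-probability bound, because some large-margin separators lose a logarithmic factor (Grønlund et al., 2020; Larsen and Schalburg, 2025). Bousquet et al. (2020) obtained the optimal bound in terms of the dimension. The optimal margin bound, $O((B^2+\log(1/\delta))/n)$, was stated by Hanneke and Kontorovich (2021). The same authors (2026) have given a proof that counts sets of deleted examples.

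Less is known for $K>2$. A long line of work has reduced the dependence of margin bounds on $K$, by Rademacher, covering and PAC-Bayesian arguments (Taskar et al., 2003; McAllester, 2007; Lei et al., 2015, 2019). In their fast-rate form, the best of these arguments give a risk of order $(B^2\log(nK)+\log(1/\delta))/n$. Daniely and Shalev-Shwartz (2014) showed that the worst large-margin separator does pay a factor $\log K$, and that the Perceptron avoids it. These results leave open where the SVM stands. *Is the multiclass SVM an optimal PAC learner? If not, how does its risk depend on the number of labels?*

A related subject is the gap between guarantees in expectation and in probability. Aden-Ali et al. (2023) used error-correcting codes to design one-inclusion graph predictors that are optimal in the first sense but not in the second. Our lower bounds also use codes. The SVM, however, leaves no choices to an adversary, so the decoding has to be carried out by its own quadratic program.

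**Contributions.** We answer both questions. We first prove a risk bound in which $\log(nK)$ is replaced by $\sqrt{\min\{\log K,\log(e/\delta)\}}$. It recovers the binary rate and remains informative for arbitrarily many labels. We then determine, up to constants, the best complexity term in a bound that is additive in $\log(1/\delta)$, for both the structured and the standard SVM. Finally, we show that neither machine is an optimal PAC learner. For the structured SVM the loss is polynomial in $B$.

## 2. Background and Preliminaries

This section defines the learning rule, the form of stability that we study, and the quantity to be determined. Logarithms are natural unless a base is shown, and $[N]=\{1,\dots,N\}$.

### 2.1. Multiclass Support Vector Machines

Let $\mathcal Y$ be a set of $K\ge2$ labels, $\mathcal H$ a separable Hilbert space, and $\Psi:\mathcal X\times\mathcal Y\to\mathcal H$ a measurable feature map. The *margin* of $w\in\mathcal H$ on an example $(x,y)$ against a label $c\ne y$ is

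$$\langle w,\Psi(x,y)-\Psi(x,c)\rangle .$$

The example is misclassified if this margin is at most $0$ for some $c\neq y$, and such a label is called a *witness*. The risk $\mathcal R(w)$ is the probability that an example drawn from the distribution $P$ is misclassified.

Given examples $(x_i,y_i)$, write $z_{i,c}=\Psi(x_i,y_i)-\Psi(x_i,c)$. On an i.i.d. sample of size $n$, the SVM returns

$$\hat w=\operatorname{argmin}\big\{\|w\|^2:\ \langle w,z_{i,c}\rangle\ge1\ \text{ for all } i\in[n],\ c\ne y_i\big\}.\tag{2.1}$$

In the *structured model*, $\Psi$ is arbitrary. In the *standard model*, $x$ lies in a Hilbert space and $\Psi(x,c)=\mathbf e_c\otimes x$, where $(\mathbf e_c)$ is the canonical basis of $\mathbb R^{\mathcal Y}$. There is then one weight vector per label.

### 2.2. Deletion Stability

Given $N$ examples and $I\subseteq[N]$, let $w_I$ be the SVM solution after the examples in $I$ have been deleted.

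**Definition 2.1.** The set $I$ is *forgotten* if $w_I$ misclassifies every example in $I$.

Forgotten singletons are the leave-one-out errors, and the classical argument counts them for every $K$. Let $a_i$ be the total Lagrange multiplier of example $i$ in the problem without deletions. Optimality of both solutions (Lemma A.1) gives

$$\|w_\emptyset-w_{\{i\}}\|^2\le\langle w_\emptyset,w_\emptyset-w_{\{i\}}\rangle\le a_i\,\|w_\emptyset-w_{\{i\}}\|\max_c\|z_{i,c}\|.$$

If all $\|z_{i,c}\|\le1$, a forgotten singleton therefore has $a_i\ge1$. There are at most $\sum_i a_i=\|w_\emptyset\|^2$ of them, which bounds the expected risk. Forgotten sets of size $k$ control the $k$-th moment of the risk in the same way (Lemma A.3).

### 2.3. Working Framework

**Assumption 1.** $\|\Psi(x,y)-\Psi(x,c)\|\le1$ for all $x,y,c$.

**Assumption 2.** Some $w^*$ with $\|w^*\|\le B$ has, $P$-almost surely, margin at least $1$ against every wrong label.

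A pair $(\Psi,P)$ satisfying both assumptions is a *$(B,K)$-instance*. Necessarily $B\ge1$. In the standard model, Assumption 1 reads $\|x\|^2\le1/2$.

**Definition 2.2.** For $C>0$, the *complexity term* $F_C(B,K)$ is the infimum of all $F\ge0$ such that

$$\mathbb P\left(\mathcal R(\hat w)>\frac{F+C\log(1/\delta)}{n}\right)\le\delta$$

for every $(B,K)$-instance, every $n\ge1$ and every $\delta\in(0,1)$. We write $F_C^{\rm str}$ for the structured model and $F_C^{\rm std}$ for the standard model.

**Remark 2.1 (the benchmark).** The multiclass Perceptron, cycled through the sample until it makes no mistake, performs at most $B^2$ updates (Collins, 2002). Deleting examples that cause no update leaves its output unchanged, so it is a stable compression scheme. A stable scheme that retains $s$ examples and fits the sample has risk at most $4(6s+\log(e/\delta))/n$ with probability $1-\delta$ (Bousquet et al., 2020, in the form given by Hanneke and Kontorovich, 2021). The latter paper applies this to the binary Perceptron. For every $K$, the same reasoning gives

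$$\mathcal R(w_{\rm Perceptron})\le\frac{24B^2+4\log(e/\delta)}{n}.\tag{2.2}$$

## 3. Stability Analysis

We first bound the number of forgotten sets. We then construct instances on which the SVM occasionally misclassifies many more unseen examples than its norm suggests.

### 3.1. Counting Forgotten Sets

Draw $N$ examples from a $(B,K)$-instance. The statements of this subsection hold almost surely. Put $K_{\rm eff}=K$ in the structured model and $K_{\rm eff}=\min\{K,B^2+2\}$ in the standard model.

The first lemma says that if the solutions $w_I$ are spread out, then the deletion of some single example accounts for part of the spread.

**Lemma 3.1.** *Let $I$ be uniform on a family of at least two forgotten sets of the same size, and let $V=\mathbb E\|w_I-\mathbb Ew_I\|^2$. Then $1/4\le V\le B^2$. Moreover, there is an index $i$ such that $p=\mathbb P(i\in I)$ lies in $(0,1)$ and*

$$pD\ge\frac V{B^2},\qquad\text{where }D=\big\|\mathbb E[w_I\mid i\in I]-\mathbb E[w_I\mid i\notin I]\big\|.$$

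*Proof.* See Appendix B.1.

Conditioning repeatedly on such indices yields two counts, one of which does not involve $K$.

**Proposition 3.1.** *For every $k\ge1$ and $t\ge1$, the number of forgotten sets of size $k$ is at most*

$$\min\Big\{\,t^k\exp\!\big(2k+8B^4/t^2\big),\ \ \exp\!\big(2k+5B^2\sqrt{\log(eK_{\rm eff})}\big)\Big\}.$$

*Proof.* See Appendix B.2.

**Remark 3.1 (related work).** For $K=2$, Hanneke and Kontorovich (2026) obtain the count $\exp(2k+8B^2)$. Our upper bound follows their plan: count deletion sets by an entropy induction, then apply a ghost-sample identity. Conditioning until a variance is exhausted is also familiar from correlation rounding (Barak et al., 2011).

The new difficulty is that $D$ can be small. With two labels, the vectors misclassifying a given example form a halfspace, which forces $D\ge1$. With more labels they form a union of halfspaces, and their average may classify the example correctly. Revealing a witness restores convexity, but costs $\log K$ in entropy. We pay this cost only after the variance has fallen to about $B^2/\sqrt{\log K}$, which produces the square root.

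### 3.2. Constructing Unstable Instances

In the next two statements, $m,d\ge1$ and $r\ge2$ are integers, $b=rd$, and $C_1\ge1$ is an absolute constant. Both statements assert that, for every $n$ above a polynomial in $mb$, some $(B,K)$-instance satisfies

$$\mathbb P\left(\mathcal R(\hat w)\ge\frac{mb}{8n}\right)>(er)^{-6dm}.\tag{3.1}$$

**Proposition 3.2.** *In the structured model, (3.1) is attained whenever $K\ge2^{b+2}$ and $B^2\ge C_1mb/\sqrt d$.*

*Proof.* See Appendix B.3.

The instance has $m$ blocks of $b$ rare examples. Each rare example present in the sample adds a signal of size about $1/\sqrt d$ to $\hat w$, and its multiplier has the same order. If the set of examples seen in a block is a word of a code with distance $d$, these signals together activate a label that defeats every unseen example of the block. A block thus creates about $b$ errors at a cost of only $b/\sqrt d$ in squared norm.

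In the standard model all labels see the same input vector, so the constraints cannot be chosen separately. The mechanism can still be implemented, with the help of auxiliary examples that hold some of the weights in place.

**Proposition 3.3.** *In the standard model, (3.1) is attained whenever $K\ge2^{b+2}$, $d\ge324r$, $m\ge4^b$ and $B^2\ge C_1r^2m\sqrt b$.*

*Proof.* See Appendix B.4.

In both constructions the errors have margin $-1$, so tie-breaking plays no role.

## 4. Generalization Guarantees for Multiclass SVMs

We now turn the results of Section 3 into risk bounds.

### 4.1. Risk Bound

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for every $(B,K)$-instance, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R(\hat w)\le\frac{C_0}{n}\left(B^2\sqrt{\min\{\log(eK_{\rm eff}),\ \log(e/\delta)\}}+\log\frac e\delta\right).$$

*Proof.* See Appendix B.5.

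If either $K$ or $\delta$ is held fixed, this matches the benchmark (2.2) up to a constant. Any failure of optimality must therefore involve both many labels and high confidence.

### 4.2. The Sharp Complexity Term

**Theorem 4.2.** *There is an absolute constant $C_*$ with the following property. For every $C\ge C_*$ there are $c_0>0$ and $B_0$, depending only on $C$, such that for all $B\ge B_0$ and $K\ge2$,*

$$c_0\le\frac{F_C^{\rm str}(B,K)}{B^2\min\{\sqrt{\log K},\,B^2\}}\le C_*,\qquad c_0\le\frac{F_C^{\rm std}(B,K)}{B^2\sqrt{\log\min\{K,B\}}}\le C_*.$$

*Proof.* See Appendix B.6.

| Learner | Complexity term | Reference |
|---|---|---|
| Perceptron, any $K$ | $O(B^2)$ | Remark 2.1 |
| SVM, $K=2$ | $\Theta(B^2)$ | Hanneke and Kontorovich (2026) |
| Standard SVM | $\Theta(B^2\sqrt{\log\min\{K,B\}})$ | Theorem 4.2 |
| Structured SVM | $\Theta(B^2\min\{\sqrt{\log K},B^2\})$ | Theorem 4.2 |

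*Table 1. The term $F$ in risk bounds of the form $(F+O(\log(1/\delta)))/n$.*

In particular, the best such bound for the structured SVM that is free of $K$ has $B^4$ where the binary bound has $B^2$.

### 4.3. Comparison with the Perceptron

The last theorem measures the gap at prescribed confidence levels.

**Theorem 4.3.** *There are absolute constants $c_1>0$ and $B_1$ such that the following hold for all sufficiently large $n$.*

*(a) Let $B\ge B_1$, $K\ge2^{B^4}$ and $6\log(eB^2)\le\log(1/\delta)\le B^4$. On some structured $(B,K)$-instance, with probability greater than $\delta$,*

$$\mathcal R(\hat w)\ge\frac{c_1B^2}{n}\sqrt{\frac{\log(1/\delta)}{\log B}}.$$

*(b) Let $\min\{K,B\}\ge B_1$. On some standard $(B,K)$-instance, with probability greater than $e^{-B^2}$,*

$$\mathcal R(\hat w)\ge\frac{c_1B^2}{n}\big(\log\min\{K,B\}\big)^{1/7}.$$

*Proof.* See Appendix B.7.

At $\delta=e^{-B^2}$, the Perceptron has risk $O(B^2/n)$. At the same confidence, the structured SVM can have risk of order $B^3/(n\sqrt{\log B})$, and the standard SVM also loses an unbounded factor. Part (a) further shows that, with enough labels, the product $B^2\sqrt{\log(1/\delta)}$ in Theorem 4.1 is correct up to a factor $\sqrt{\log B}$.

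## 5. Conclusion

The optimality of the hard-margin SVM does not extend to many labels. Its complexity term grows like $\sqrt{\log K}$, and saturates at $B^4$ in the structured model and at $B^2\sqrt{\log B}$ in the standard model. These orders are sharp.

We have not determined the worst-case risk at each individual confidence level. For very large $K$ in the structured model, our bounds differ by a factor of at most order $\sqrt{\log B}$. In Theorem 4.3(b), the best exponent lies between $1/7$ and $1/2$.

## Appendix A. Preliminary Results

**Lemma A.1 (optimality conditions).** *Let $w$ satisfy finitely many constraints $\langle w,z_l\rangle\ge1$. It is their minimum-norm solution if and only if $w=\sum_la_lz_l$ for multipliers $a_l\ge0$ that vanish on the constraints that are not tight. In that case $\|w\|^2=\sum_la_l$.*

*Proof.* These are the Karush–Kuhn–Tucker conditions for a convex quadratic program with affine constraints, posed in the span of the $z_l$. Taking the inner product of the representation with $w$ gives the last identity. ∎

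**Lemma A.2 (witness labels).** *There is a fixed set of at most $K_{\rm eff}$ labels with the following property. Almost surely, whenever some $w_I$ misclassifies one of the $N$ examples, a witness can be found in this set.*

*Proof.* Only the standard model needs an argument. Suppose that $q$ labels have positive probability. For any two of them, Assumptions 1 and 2 give $\|w^*_y-w^*_c\|^2\ge2$. Summing over unordered pairs,

$$q(q-1)\le\sum_{\{y,c\}}\|w_y^*-w_c^*\|^2\le q\sum_y\|w^*_y\|^2\le qB^2 .$$

Hence $q\le B^2+1$. The remaining labels almost surely do not occur in the sample, so permuting them preserves the SVM program. By uniqueness of the solution, they all have the same weight vector in $w_I$. One representative of them is therefore enough. ∎

**Lemma A.3 (from counts to tails).** *Suppose that $n+k$ i.i.d. examples almost surely have at most $Q^k$ forgotten sets of size $k$. Then $\mathbb P(\mathcal R(\hat w)>eQk/n)\le e^{-k}$.*

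*Proof.* The moment $\mathbb E[\mathcal R(\hat w)^k]$ is the probability that $\{n+1,\dots,n+k\}$ is forgotten. By exchangeability, all sets of size $k$ are forgotten with the same probability. Thus

$$\mathbb E[\mathcal R(\hat w)^k]\le Q^k\Big/\binom{n+k}{k}\le(Qk/n)^k,$$

and Markov's inequality applies. ∎

For the lower bounds, call a family of subsets of $[b]$ a *$d$-code* if its members have equal size and $|T\setminus T'|\ge d$ for distinct members $T,T'$.

Let $b=rd$ with $r\ge2$, and let $n\ge2mb$. Consider a distribution with $mb$ *rare* atoms, indexed by $(j,i)\in[m]\times[b]$, each of mass $1/n$. Let $S_j$ be the set of $i$ for which $(j,i)$ appears in a sample of size $n$. The law of $(S_1,\dots,S_m)$ does not depend on how the remaining mass is placed.

**Lemma A.4 (samples that form codewords).**

1. *If $n\ge2$ and $s$ atoms have mass $1/n$ each, then at least $s/8$ of them are unseen with probability at least $1/7$.*
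2. *There are $d$-codes $\mathcal C_1,\dots,\mathcal C_m$ such that, with probability at least $\frac17(er)^{-3dm}$, at least $mb/8$ rare atoms are unseen and $S_j\in\mathcal C_j$ for all $j$.*
3. *If $m\ge4^b$, there are integers $(n_T)_{T\subseteq[b]}$ such that, with probability at least $\frac17(er)^{-4dm}$, the event in part 2 holds and $|\{j:S_j=T\}|=n_T$ for all $T$.*

*Proof.* The unseen fraction lies in $[0,1]$ and has mean $(1-1/n)^n\ge1/4$. It is therefore at least $1/8$ with probability at least $(1/4-1/8)/(7/8)=1/7$. This proves part 1.

For part 2 we use the greedy argument of Gilbert (1952). Join two subsets of equal size when $0<|T\setminus T'|<d$. A set and its neighbors lie in a Hamming ball of radius $2d\le b$, which has at most $(er)^{2d}$ elements. Greedy coloring thus partitions the subsets of each size into at most $(er)^{2d}$ codes. There are $b+1\le(er)^d$ sizes, so all subsets of $[b]$ are partitioned into at most $(er)^{3d}$ codes. Split the event of part 1 according to the code containing each $S_j$, and keep the most likely piece.

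For part 3, the number of possible count vectors is at most $(m+1)^{2^b}\le e^m\le(er)^{dm}$, since $2^b\le\sqrt m$ and $\log(m+1)\le\sqrt m$. Again keep the most likely piece. ∎

In both constructions, the remaining mass is at least $1/2$ and is spread uniformly over $M\le12m^2$ *frequent* examples. One of them is missing from the sample with probability at most $Me^{-n/(2M)}$. This is below $\frac1{14}(er)^{-4dm}$ once $n$ exceeds a polynomial in $mb$.

Call a sample *decodable* if it contains every frequent example and lies in the event of part 2 (for Proposition 3.2) or of part 3 (for Proposition 3.3). Since $(er)^2>14$,

$$\mathbb P(\text{the sample is decodable})\ge\tfrac1{14}(er)^{-4dm}>(er)^{-6dm}.\tag{A.1}$$

To obtain (3.1), it is therefore enough to show that on a decodable sample the SVM misclassifies every unseen rare example.

## Appendix B. Technical Proofs of the Main Results

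### B.1. Proof of Lemma 3.1

Let $I\ne J$ belong to the family. They have equal size, so there is some $i\in I\setminus J$. If $c$ is a witness for example $i$ under $w_I$, then $\langle w_J-w_I,z_{i,c}\rangle\ge1$. Hence $\|w_I-w_J\|\ge1$. For independent uniform $I$ and $J$, this gives

$$V=\tfrac12\mathbb E\|w_I-w_J\|^2\ge\tfrac12\mathbb P(I\ne J)\ge\tfrac14.$$

Also $V\le\mathbb E\|w_I\|^2\le B^2$, because $w^*$ is feasible for every $I$.

Put $\bar w=\mathbb Ew_I$. Since $V=\mathbb E\langle w_I,w_I-\bar w\rangle$, Lemma A.1 shows that some member $J$ of the family satisfies

$$V\le\langle w_J,w_J-\bar w\rangle=\sum_{i\notin J}\sum_{c\ne y_i}a_{i,c}\big(1-\langle\bar w,z_{i,c}\rangle\big),\qquad\sum_{i,c} a_{i,c}\le B^2 .$$

Thus $1-\langle\bar w,z_{i,c}\rangle\ge V/B^2$ for some $i\notin J$ and some $c$. For this index $p<1$.

The vector $w^{\rm out}=\mathbb E[w_I\mid i\notin I]$ satisfies all the constraints of example $i$. Hence $\|w^{\rm out}-\bar w\|\ge V/B^2>0$, and in particular $p>0$. Finally, $\|w^{\rm out}-\bar w\|=pD$. ∎

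### B.2. Proof of Proposition 3.1

Write $A=B^2$ and $\ell=\log(eK_{\rm eff})\ge1$. For $v\in(0,A]$ and $V\in[0,A]$, define

$$\psi(v)=\min\left\{\frac{A^2}{t^2\max(v,1/4)^2},\ \ 2\ell+2\log\frac Av\right\},\qquad\Phi(V)=\int_0^V\psi(v)\,dv .$$

The function $\psi$ is positive and nonincreasing, so $\Phi$ is increasing and concave.

For a nonempty family $\mathcal I$ of forgotten sets of size $k$, let $V(\mathcal I)$ be the variance of Lemma 3.1, and let $\mu(\mathcal I)=k-|\bigcap_{I\in\mathcal I}I|$. We prove by induction on $|\mathcal I|$ that

$$\log|\mathcal I|\le(2+\log t)\,\mu(\mathcal I)+\Phi(V(\mathcal I)).\tag{B.1}$$

This is clear for a family with one member. Otherwise, write $V=V(\mathcal I)\ge1/4$ and take $i,p,D$ from Lemma 3.1.

**Reduction to one inequality.** We will partition $\mathcal I$ into nonempty parts $\mathcal I_g$, one of which is $\{I:i\notin I\}$. Let $\pi_g$ be their relative sizes, $H(\pi)$ the entropy of these proportions, and $w^g$ the mean of $w_I$ over $\mathcal I_g$. Then

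$$\log|\mathcal I|=H(\pi)+\sum_g\pi_g\log|\mathcal I_g|,\qquad\sum_g\pi_g\,\mu(\mathcal I_g)\le\mu(\mathcal I)-p .$$

The second relation holds because $i$ becomes a common element in parts of total weight $p$. By the law of total variance,

$$\sum_g\pi_gV(\mathcal I_g)=V-\Delta,\qquad\Delta=\sum_{g<g'}\pi_g\pi_{g'}\|w^g-w^{g'}\|^2 .$$

Concavity gives $\sum_g\pi_g\Phi(V(\mathcal I_g))\le\Phi(V-\Delta)\le\Phi(V)-\psi(V)\Delta$. Applying the induction hypothesis to each part, we see that (B.1) follows once

$$H(\pi)\le(2+\log t)\,p+\psi(V)\Delta.\tag{B.2}$$

We choose the partition in three cases, using the bound $h(p)\le p+p\log(1/p)$ on the binary entropy.

**Case 1: $p\ge1/2$.** Split according to whether $i\in I$. Then $H(\pi)=h(p)\le2p$, which gives (B.2).

**Case 2: $p<1/2$ and $\psi(V)=A^2/(tV)^2$.** Use the same split, for which $\Delta=p(1-p)D^2\ge pD^2/2$. Lemma 3.1 gives $AD/V\ge1/p$. Since $x^2/2\ge\log x$ for $x>0$,

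$$\psi(V)\Delta\ge\frac p2\left(\frac1{tp}\right)^2\ge p\log\frac1{tp}.$$

This gives (B.2).

**Case 3: $p<1/2$ and $\psi(V)=2\ell+2\log(A/V)$.** For each $I\ni i$, choose a witness for example $i$ from the set in Lemma A.2. Subdivide $\{I:i\in I\}$ according to this witness. Then $H(\pi)\le h(p)+p\log K_{\rm eff}$.

The part with witness $c$ has $\langle w^c,z_{i,c}\rangle\le0$, whereas $\langle w^{\rm out},z_{i,c}\rangle\ge1$. Hence $\|w^c-w^{\rm out}\|\ge1$. Combining this with Jensen's inequality,

$$\Delta\ge(1-p)\sum_c\pi_c\|w^c-w^{\rm out}\|^2\ge\frac p2\max(1,D^2).$$

Since $\ell=1+\log K_{\rm eff}$ and $D^2\ge\log D$, we obtain

$$\psi(V)\Delta\ge p\left(D^2+\log K_{\rm eff}+\log\frac AV\right)\ge p\log\frac{K_{\rm eff}AD}{V}\ge p\log\frac{K_{\rm eff}}p .$$

This gives (B.2) and completes the induction.

**Evaluating the integral.** The first term in the definition of $\psi$ gives $\Phi(A)\le8A^2/t^2$. For $t=1$, put $v_0=A/\sqrt\ell$, and use the second term below $v_0$ and the first term above it:

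$$\Phi(A)\le2v_0\left(\ell+1+\tfrac12\log\ell\right)+\frac{A^2}{v_0}\le5A\sqrt\ell .$$

Both counts now follow from (B.1), since $\mu\le k$. ∎

### B.3. Proof of Proposition 3.2

**The instance.** Take the codes of Lemma A.4(2). Take orthonormal vectors $g$, $v_{j,i}$ and $h_{j,T}$, for $j\in[m]$, $i\in[b]$ and $T\in\mathcal C_j$. Put $\rho=5\sqrt r$ and $\beta^2=19mb/\sqrt d$.

We describe each example by a list of pairs $(\xi,\theta)$. A pair stands for the constraint vector

$$z=\xi+\frac{1-\theta}{\beta}\,g .$$

- The rare example $(j,i)$ has the *signal* pair $\big(v_{j,i},\frac1{2\sqrt d}\big)$. It also has the pair $(-h_{j,T},0)$ for every $T\in\mathcal C_j$ with $i\notin T$.
- For each $j$, one frequent example has, for every $T\in\mathcal C_j$, the *trigger* pair
$$\xi=\frac1\rho\Big(h_{j,T}-\frac4{\sqrt d}\sum_{i\in T}v_{j,i}\Big),\qquad\theta=\frac1\rho\Big(2-\frac{2|T|}d\Big).$$
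- One further frequent example has the single pair $(0,0)$.

Each list has at most $K-1$ entries. Set $\Psi(x,y)=0$ for the true label and $\Psi(x,c)=-z$ for the wrong labels, repeating entries of the list if necessary.

Every pair has $\|\xi\|\le1$ and $-\sqrt r\le\theta\le1/2$. Since $\beta^2\ge4r$, we get $\|z\|^2\le2$. The vector $2\beta g$ has margins $2(1-\theta)\ge1$. Dividing $\Psi$ by $3$ enforces Assumption 1, multiplies all solutions by $3$, and leaves their margins unchanged. This yields a $(B,K)$-instance whenever $B^2\ge36\beta^2$. We continue with the unscaled features.

**The solution.** On a decodable sample, define

$$U=\sum_j\Big(2h_{j,S_j}+\frac1{2\sqrt d}\sum_{i\in S_j}v_{j,i}\Big),\qquad w=U+\beta g .$$

Then $\langle w,z\rangle=1+\langle U,\xi\rangle-\theta$. We check that $w$ is feasible.

- The signal of a seen rare example is tight. Its other pairs have $T\ne S_j$, so they are tight as well.
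- The trigger with $T=S_j$ is tight.
- For any other $T\in\mathcal C_j$, the code property gives $\rho\langle U,\xi\rangle=-2|T\cap S_j|/d\ge2-2|T|/d$.
- The pair $(0,0)$ is tight.

Give multiplier $2\rho$ to each trigger with $T=S_j$, and multiplier $17/(2\sqrt d)$ to each seen signal. For these multipliers,

$$\sum a\xi=U,\qquad\sum a\le\beta^2,\qquad\sum a\theta=\sum a\langle U,\xi\rangle=\|U\|^2.$$

The number $\beta^2-\sum a(1-\theta)$ is therefore nonnegative. Giving this multiplier to the pair $(0,0)$ makes $\sum az=w$. By Lemma A.1, $\hat w=w$.

An unseen rare example $(j,i)$ has $i\notin S_j$, so its list contains $(-h_{j,S_j},0)$. The corresponding margin is $-1$. Now (A.1) gives (3.1). ∎

### B.4. Proof of Proposition 3.3

View the weights as a linear map $W$ that sends an input to its vector of $K$ scores. The margin on $(x,y)$ against $c$ is $(Wx)_y-(Wx)_c$. The representation in Lemma A.1 says that, for every vector $\xi$ of an orthonormal basis of the input space,

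$$W\xi=\sum_{(x,y),\,c}a_{x,c}\,\langle x,\xi\rangle\,(\mathbf e_y-\mathbf e_c).\tag{B.3}$$

Fix the codes $\mathcal C_j$ and the counts $n_T$ of Lemma A.4(3). Single out a set $\mathcal Y_0$ of $2^b+3$ labels, named $0$, $1$, $*$ and the subsets $T\subseteq[b]$. Put $\sigma=4r+1$. The hypothesis $d\ge324r$ gives $\sqrt b\ge4\sigma$. The vectors $h_j,v_{j,i},f_q,g,\phi$ introduced below form an orthonormal basis of the input space.

Step 1 solves a problem in which each margin must exceed a threshold of our choice. Steps 2 and 3 convert it into an ordinary SVM problem, and Step 4 verifies the assumptions.

**Step 1: a problem with thresholds.** Consider the following *core* examples, each with a threshold $\theta_c$ for every $c\in\mathcal Y_0\setminus\{y\}$.

| Example | Input $x$ | Label $y$ | Thresholds |
|---|---|---|---|
| rare $(j,i)$ | $h_j+v_{j,i}$ | $0$ | $\theta_1=2\sigma/\sqrt b$, and $\theta_T=-1$ if $i\notin T$ |
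| pins of block $j$ | $h_j$ and $-h_j$ | $0$ | $\theta_1=0$ |
| trigger $(j,T)$, $T\in\mathcal C_j$ | $\frac16\big(h_j+\frac1{\sqrt b}\sum_{i\in T}v_{j,i}\big)$ | $T$ | $\theta_0=\frac16\big(3+(3-\sigma)\frac{\lvert T\rvert}b\big)$ |

Every threshold not listed, including $\theta_*$, equals $-\sigma-1$. All thresholds lie in $[-\sigma-1,1/2]$.

On a decodable sample, put $s_j=2\mathbf e_{S_j}-\mathbf e_0-\mathbf e_1$ and define

$$Wh_j=s_j,\qquad Wv_{j,i}=\begin{cases}b^{-1/2}\big(s_j+\sigma(\mathbf e_0-\mathbf e_1)\big)&\text{if }i\in S_j,\\0&\text{otherwise.}\end{cases}$$

We compare the margins with the thresholds.

- A seen rare example has margin exactly $2\sigma/\sqrt b$ against label $1$. If $i\notin T$, then $T\ne S_j$, and the margin against $T$ is $-1+(\sigma-1)/\sqrt b\ge-1$.
- Both pins have margin exactly $0$ against label $1$.
- The trigger $(j,S_j)$ has margin exactly $\theta_0$ against label $0$.
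- For another trigger $(j,T)$, we have $|T\setminus S_j|\ge b/r$. Six times its margin against label $0$ is
$$1+(1-\sigma)\frac{|T\cap S_j|}b\ge5+(1-\sigma)\frac{|T|}b\ge6\theta_0.$$
- On any core example, two scores differ by at most $\max\{4,1+\sigma/3\}\le\sigma$. Each unlisted threshold is thus exceeded by at least $1$.
- An unseen rare example has margin $-3$ against $S_j$, which is $2$ below its threshold.

Assign multipliers to tight constraints as follows, and zero to all the others:

| Constraint | Multiplier |
|---|---|
| trigger $(j,S_j)$ against $0$ | $12$ |
| each seen rare example against $1$ | $(\sigma+1)/\sqrt b$ |
| pin $h_j$ against $1$ | $1$ |
| pin $-h_j$ against $1$ | $\lvert S_j\rvert(\sigma+1)/\sqrt b$ |

For $\xi=h_j$, the right side of (B.3) is $2(\mathbf e_{S_j}-\mathbf e_0)+(\mathbf e_0-\mathbf e_1)=s_j$. For $\xi=v_{j,i}$ with $i\in S_j$, it is

$$b^{-1/2}\big(2(\mathbf e_{S_j}-\mathbf e_0)+(\sigma+1)(\mathbf e_0-\mathbf e_1)\big)=Wv_{j,i}.$$

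For the other $v_{j,i}$ it is zero. Hence (B.3) holds on all these basis vectors. The multipliers sum to at most $A_0=3\sigma m\sqrt b$.

**Step 2: replacing thresholds by offsets.** Divide the core examples into *types*: one for each position $i\in[b]$ of a rare example, one for all pins, and one for each trigger label $T$. The label and thresholds of an example depend only on its type. There are at most $2^{b+1}$ types, and hence at most $4m$ pairs consisting of a type and a label in $\mathcal Y_0$.

For a type $q$ with label $y$, let $o_q\in\mathbb R^{\mathcal Y}$ be the vector that is supported on $\mathcal Y_0$, sums to zero, and satisfies

$$(o_q)_y-(o_q)_c=1-\theta_c\qquad\text{for all }c\in\mathcal Y_0\setminus\{y\}.$$

All its entries lie in an interval of length $\sigma+2$. Replace each core input $x$ of type $q$ by $x+f_q$, and set $Wf_q=o_q$.

Against a label in $\mathcal Y_0$, the new margin is $1$ plus the old margin minus the threshold. On the core examples in the sample, it is therefore at least $1$, it is at least $2$ against $*$, and it equals $1$ wherever the multiplier is positive. An unseen rare example has margin $-1$ against $S_j$.

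A label outside $\mathcal Y_0$ has score $0$, which is the average score over $\mathcal Y_0$. The margin against it is thus the sum of the margins against $\mathcal Y_0\setminus\{y\}$, divided by $|\mathcal Y_0|$. On the core examples in the sample this is at least $1$, because the margin against $*$ is at least $2$.

The core examples contribute to (B.3) at $\xi=f_q$ the vector

$$\nu_q=\sum_{\text{constraints of type }q}a\,(\mathbf e_y-\mathbf e_c).$$

By the table of multipliers, $\nu_q$ depends only on the counts $n_T$. It is therefore the same for all decodable samples, and we may use it to define further examples.

**Step 3: holding the offsets in place.** Put $G_q=o_q-\nu_q$ and $\Gamma=3\sigma+7$. For each type $q$, each $y\in\mathcal Y_0\setminus\{*\}$ and each sign $\epsilon=\pm1$, let

$$\alpha=\Gamma+\max\{\epsilon(G_q)_y,0\},\qquad\tau=\tfrac12\Big(1+\Gamma-\epsilon\big((o_q)_y-(o_q)_*\big)\Big).$$

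Then $\sigma+3\le\tau\le\Gamma\le\alpha$. Add an *anchor* example with label $y$ and input

$$\epsilon f_q+g+\sqrt{\tau/\alpha}\;\phi,$$

where $\phi$ is a basis vector used by this anchor alone. Add one last example, with input $g/\Gamma$ and label $*$. Writing $\mathbf 1$ for the all-ones vector, define

$$W\phi=\sqrt{\tau\alpha}\,(\mathbf e_y-\mathbf e_*),\qquad Wg=\Gamma(\mathbf e_*-\mathbf 1/K).$$

Up to a common constant, the scores of an anchor are $\epsilon o_q+\Gamma\mathbf e_*+\tau(\mathbf e_y-\mathbf e_*)$. Its margin is exactly $1$ against $*$, and at least $\tau-(\sigma+2)\ge1$ against every other wrong label. Give it multiplier $\alpha$ against $*$.

The last example has margin exactly $1$ against every $c\ne*$. Give it multiplier $\Gamma^2/K+\Gamma\Lambda_c$ against $c$, where $\Lambda_c$ is the sum of $\alpha$ over the anchors with label $c$.

Equation (B.3) holds at each $\phi$ by definition. Since $G_q$ is supported on $\mathcal Y_0$ and sums to zero, the right side of (B.3) at $f_q$ is

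$$\nu_q+\sum_{y\in\mathcal Y_0\setminus\{*\}}(G_q)_y(\mathbf e_y-\mathbf e_*)=\nu_q+G_q=o_q .$$

At $g$ it is

$$\sum_{c\ne*}\Lambda_c(\mathbf e_c-\mathbf e_*)+\sum_{c\ne*}\Big(\frac\Gamma K+\Lambda_c\Big)(\mathbf e_*-\mathbf e_c)=Wg .$$

Declare all examples other than the rare ones to be frequent. There are at most $2m+m2^b+8m+1\le12m^2$ of them. By Lemma A.1, $W$ is the SVM solution on the decodable sample. It misclassifies every unseen rare example, so (A.1) gives (3.1).

**Step 4: the assumptions.** Let $W^*$ vanish on the vectors $h_j$ and $v_{j,i}$, and equal $2W$ on all other basis vectors. This map does not depend on the sample.

On every core example, seen or not, its margins against labels in $\mathcal Y_0$ are $2(1-\theta_c)\ge1$, and its margin against $*$ is at least $2$. The averaging argument of Step 2 covers the remaining labels. On the examples added in Step 3, its margins are at least $2$. Hence $W^*$ separates the distribution with unit margin.

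The anchor multipliers sum to

$$\Lambda\le8m\Gamma+\sum_q\|G_q\|_1\le8m\Gamma+4m(\sigma+2)+2A_0=O(\sigma m\sqrt b).$$

By Lemma A.1,

$$\|W^*\|^2\le4\|W\|^2\le4\big(A_0+\Lambda+\Gamma^2+\Gamma\Lambda\big)=O(r^2m\sqrt b).$$

Every input has squared norm at most $3$. Dividing the inputs by $\sqrt6$ enforces Assumption 1 and multiplies the squared norms of the solutions by $6$. For a large enough absolute constant $C_1$, we obtain a $(B,K)$-instance. ∎

### B.5. Proof of Theorem 4.1

Let $u=\log(e/\delta)\ge1$ and $\ell=\log(eK_{\rm eff})$.

Take $k=\lceil u\rceil$ and $t=\max\{1,B^2/\sqrt k\}$. The first count in Proposition 3.1 is then at most $(e^{10}t)^k$. By Lemma A.3, with probability at least $1-\delta$,

$$n\mathcal R(\hat w)\le e^{11}\max\{k,B^2\sqrt k\}\le2e^{11}(B^2\sqrt u+u).$$

Alternatively, take $k=\lceil B^2\sqrt\ell+u\rceil$. The second count is then at most $e^{7k}$, so with probability at least $1-\delta$,

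$$n\mathcal R(\hat w)\le2e^8(B^2\sqrt\ell+u).$$

Use the first choice if $u\le\ell$ and the second otherwise. ∎

### B.6. Proof of Theorem 4.2

**Upper bounds.** These follow from Theorem 4.1. For the structured model, use $B^2\sqrt u\le B^4+u$. For the standard model, use $\log(eK_{\rm eff})=O(\log\min\{K,B\})$, which holds for $K,B\ge2$.

In the rest of the proof, constants may depend on $C$, and $B$ is large in terms of $C$.

**The baseline $F_C=\Omega(B^2)$.** In the standard model, take $s+1=\lfloor B^2/2\rfloor$ orthogonal inputs of squared norm $1/2$, all with the same label. Give mass $1/n$ to $s$ of them and the remaining mass to the last. This is a $(B,K)$-instance. Unseen inputs receive zero scores and count as errors. Lemma A.4(1), with $\delta=1/8$, gives $F_C\ge s/8-C\log8=\Omega(B^2)$ in both models.

**Using the unstable instances.** Fix an integer $r\ge2$ with $96\,C\log(er)\le r$. If (3.1) holds, then Definition 2.2 with $\delta=(er)^{-6dm}$ forces

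$$F_C\ge\frac{mb}8-6Cdm\log(er)\ge\frac{mb}{16}.\tag{B.4}$$

**Structured model.** Let $\lambda=\frac12\log_2K$. If $\lambda<r$, then $K$ is bounded and the baseline suffices. Otherwise take

$$d=\left\lfloor\min\left\{\frac\lambda r,\ \Big(\frac{B^2}{C_1r}\Big)^2\right\}\right\rfloor\ge1,\qquad m=\left\lfloor\frac{B^2}{C_1r\sqrt d}\right\rfloor\ge1.$$

Then $2^{b+2}\le4\sqrt K\le K$, so Proposition 3.2 applies. Moreover,

$$mb\ge\frac{B^2\sqrt d}{2C_1}=\Omega\big(B^2\min\{\sqrt{\log K},B^2\}\big),$$

and (B.4) gives the claim.

**Standard model.** Let $\lambda=\frac12\log_2\min\{K,B\}$. If $\lambda<324r^2$, the baseline suffices. Otherwise take

$$d=\lfloor\lambda/r\rfloor,\qquad b=rd,\qquad m=\left\lfloor\frac{B^2}{C_1r^2\sqrt b}\right\rfloor.\tag{B.5}$$

Then $d\ge324r$, $\lambda/2\le b\le\lambda$, $2^{b+2}\le K$ and $m\ge B\ge4^b$. Proposition 3.3 applies, and

$$mb\ge\frac{B^2\sqrt b}{2C_1r^2}=\Omega\big(B^2\sqrt{\log\min\{K,B\}}\big).$$

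Again (B.4) gives the claim. ∎

### B.7. Proof of Theorem 4.3

**(a)** Take

$$m=1,\qquad d=\left\lfloor\frac{\log(1/\delta)}{6\log(eB^2)}\right\rfloor\ge1,\qquad r=\left\lfloor\frac{B^2}{C_1\sqrt d}\right\rfloor .$$

Since $\log(1/\delta)\le B^4$, for large $B$ we have $2\le r\le B^2$ and $b+2\le B^4$. Proposition 3.2 therefore applies, and $(er)^{-6d}\ge\delta$. The claim follows from (3.1) and $b\ge B^2\sqrt d/(2C_1)$.

**(b)** Let $\lambda=\frac12\log_2\min\{K,B\}$ and $r=\lceil\lambda^{5/28}\rceil$, and define $d,b,m$ by (B.5). For large $\lambda$ we have $d\ge324r$, $\lambda/2\le b\le\lambda$, $2^{b+2}\le K$ and $m\ge B\ge4^b$. Proposition 3.3 therefore applies. Since $r^3\ge\lambda^{15/28}$, for large $\lambda$,

$$6dm\log(er)\le\frac{6B^2\sqrt b\,\log(er)}{C_1r^3}\le B^2 .$$

The probability in (3.1) thus exceeds $e^{-B^2}$. Finally,

$$mb\ge\frac{B^2\sqrt b}{2C_1r^2}=\Omega\big(B^2\lambda^{1/2-5/14}\big)=\Omega\big(B^2\lambda^{1/7}\big).\qquad∎$$
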